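# A Short Proof of the Hinge Loss Characterization of $\text{SVM}^{\text{tight}}_{\text{pAUC}}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The partial AUC measures a scoring function by the part of its ROC curve that lies between two false positive rates $\alpha$ and $\beta$. Narasimhan and Agarwal (2013) proposed two structural SVM surrogates for this measure, each a maximum over exponentially many orderings. Their main theorem describes the tighter surrogate in terms of pairwise hinge losses and identifies the gap between the two. We give a short, self-contained proof by evaluating both surrogates in closed form: in the tighter one, each positive instance contributes the larger of two explicit hinge sums. One argument covers both surrogates and all intervals $[\alpha,\beta]$, and needs no exchange argument or case analysis of optimal orderings. For $\alpha>0$, one inequality in the conference statement omits a term and is false as printed. We give a counterexample and prove the inequality with that term restored.

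**Categories and Subject Descriptors**

I.2.6 [**Artificial Intelligence**]: Learning

**Keywords**

Partial AUC, Structural SVM, Hinge Loss, Convex Surrogate

## 1. INTRODUCTION

In tasks such as medical screening and drug discovery, only a limited range of false positive rates (FPRs) is of practical use. A scoring function is then judged by the *partial* area under its ROC curve (pAUC) over that range. Narasimhan and Agarwal developed two support vector methods for this measure, $\text{SVM}^{\text{struct}}_{\text{pAUC}}$ [5] and $\text{SVM}^{\text{tight}}_{\text{pAUC}}$ [6]. The main theorem of [6] is its Theorem 4, which incorporates its Theorems 1 and 2. It says that the second surrogate equals the first minus an explicit non-negative term, and it compares what remains with the pairwise hinge loss on the FPR range of interest.

In this paper, we derive that theorem from an exact formula. The difficult case is $\alpha>0$. There the loss ignores the highest-ranked negatives and charges for the next ones, so the gain from moving a positive instance one step down the list is not monotone in its position. We write the loss of each positive instance as a maximum over one binary variable $\gamma$, using the standard identity $u_+=\max_{\gamma\in\{0,1\}}\gamma u$. For each fixed $\gamma$ the gains are monotone, and the best position simply collects all the positive gains.

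**Related Work.** The conference paper [6] defers its proofs to a full version. The simplest earlier proof we know is in the authors' journal article [7]. For $\alpha=0$, it applies Joachims' theorem that the structural SVM surrogate for the full AUC equals the pairwise hinge loss [2], and then maximizes over subsets of negatives. For $\alpha>0$, it has four stages:

1. It identifies the optimal subset of negatives.
2. It uses an exchange argument to restrict the set of orderings.
3. It decomposes the restricted problem into a maximization over the position of each positive instance.
4. It bounds those maxima by cases.

The resulting bounds include the term missing from [6], so the correction is due to those authors.¹ For the comparison of the two surrogates, [7] refers back to the conference papers.

We take from [5, 7] the idea of placing each positive instance separately in a sorted list of negatives. Similar interleavings are used for other ranking losses in [9, 4]. Obtaining hinge losses by retaining the positive pairwise terms is due to Joachims [1, 2], and for the tight surrogate with $\alpha=0$ our proof is essentially the known one. Our contribution is the use of $\gamma$ and the resulting closed form, which we have not seen elsewhere. With it, the single display in Eq. (4) replaces the first two stages and solves the maximization in the third, and the last stage becomes a termwise comparison. Later work has used the $\alpha=0$ characterization in stochastic solvers [3], and has optimized non-convex pairwise surrogates for $\alpha>0$ directly [7, 8].

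**Organization.** Section 2 sets up notation and recalls the two surrogates and the claims made about them. Section 3 proves the closed form. Section 4 deduces the characterization, first for intervals $[0,\beta]$ and then for general intervals.

¹ Our account of the $\alpha>0$ statement and proof in [7] is partly from memory, and we have not consulted the full version of [6]. No proof below relies on a result from these or any other sources.

## 2. PRELIMINARIES AND BACKGROUND

### 2.1 Problem Setup

The sample consists of positive instances $x_1^+,\dots,x_m^+\in\mathbb{R}^d$ and negative instances $x_1^-,\dots,x_n^-\in\mathbb{R}^d$. Let $0\le\alpha<\beta\le1$. As in [6], we take $a=n\alpha$ and $b=n\beta$ to be integers (written $j_\alpha,j_\beta$ there), and we put $N=m(b-a)$. The proofs use only that $0\le a<b\le n$ are integers, so they also cover the convention $a=\lfloor n\alpha\rfloor$, $b=\lceil n\beta\rceil$ of [7].

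Fix any $w\in\mathbb{R}^d$ and write $p_i=w^\top x_i^+$ and $q_j=w^\top x_j^-$. Number the negatives so that
$$q_1\ge q_2\ge\dots\ge q_n,$$
with ties broken arbitrarily. The empirical pAUC risk and the pairwise hinge loss with margin $\gamma$ are
$$\widehat R=\frac1N\sum_{i=1}^m\sum_{j=a+1}^b\mathbf 1(p_i<q_j),\qquad \ell^{(\gamma)}_{ij}=(\gamma+q_j-p_i)_+,$$
where $u_+=\max(u,0)$.

### 2.2 Quick Review of the Two Surrogates [5, 6]

Let $z\subseteq\{1,\dots,n\}$ index at least $b$ negatives. An ordering of these negatives together with all the positives is recorded by a binary matrix $\pi$, in which $\pi_{ij}=1$ exactly when $x_j^-$ is placed above $x_i^+$. Let $(t)_\pi$ be the index of the $t$-th negative in an ordering consistent with $\pi$, and let $\pi^*$ be the zero matrix. The loss and the joint feature map are
$$\Delta(\pi^*,\pi)=\frac1N\sum_{i=1}^m\sum_{t=a+1}^b\pi_{i,(t)_\pi},\qquad \phi_z(\pi)=\frac1N\sum_{i=1}^m\sum_{j\in z}(1-\pi_{ij})(x_i^+-x_j^-).$$
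Both methods minimize $\frac12\|w\|_2^2+C\xi$ over $w$ and $\xi\ge0$, subject to constraints $\xi\ge H(z,\pi)$, where
$$\begin{aligned}H(z,\pi)&=\Delta(\pi^*,\pi)-w^\top\big(\phi_z(\pi^*)-\phi_z(\pi)\big)\\&=\frac1N\sum_{i=1}^m\Big[\sum_{t=a+1}^b\pi_{i,(t)_\pi}+\sum_{j\in z}\pi_{ij}(q_j-p_i)\Big].\end{aligned}\tag{1}$$
$\text{SVM}^{\text{struct}}_{\text{pAUC}}$ (OP1 in [6]) imposes all the constraints with $|z|=n$, and $\text{SVM}^{\text{tight}}_{\text{pAUC}}$ (OP2 in [6]) imposes all those with $|z|=b$. Define
$$\xi_k=\max_{|z|=k}\ \max_\pi H(z,\pi)\qquad(b\le k\le n).$$
Since $H(z,\pi^*)=0$, the least feasible slacks at $w$ are $\xi_{\text{struct}}=\xi_n$ and $\xi_{\text{tight}}=\xi_b$.

**The Statement in [6].** Let $B_i=\sum_{j=a+1}^b\ell^{(1)}_{ij}$, and put
$$\xi_{\text{extra}}=\frac1N\sum_{i=1}^m\sum_{j=b+1}^n\ell^{(0)}_{ij},\qquad U=\frac1N\sum_{i=1}^mB_i,\qquad L=\frac1N\sum_{i:\,p_i<q_a}B_i,$$
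where $L$ is defined only for $a>0$. Theorems 1, 2 and 4 of [6] together assert that
$$\xi_{\text{tight}}=\xi_{\text{struct}}-\xi_{\text{extra}},$$
and that this common value, called $\xi_{\text{pAUC}}$ there, equals $U$ if $\alpha=0$ and lies in $[L,U]$ if $\alpha>0$.

**A Necessary Correction.** For $\alpha>0$, the printed bound $\xi_{\text{tight}}\le U$ can fail. Take $m=1$, $n=2$, $[\alpha,\beta]=[\frac12,1]$, and scores $p_1=0$, $q_1=2$, $q_2=-2$. Then $U=0$, while the ordering $x_1^-,x_1^+,x_2^-$ has $H=2$. The missing term comes from the top $a$ negatives, which enter the feature map although the loss ignores them:
$$\xi_{\text{head}}=\frac1N\sum_{i=1}^mA_i,\qquad A_i=\sum_{j=1}^a\ell^{(0)}_{ij}.$$
We prove the bounds with $\xi_{\text{head}}$ added to both. This repairs the upper bound and strengthens the lower one. All the other assertions above are proved as stated.

## 3. A CLOSED FORM FOR BOTH SURROGATES

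**Theorem 1.** *For every $k$ with $b\le k\le n$,*
$$\xi_k=\frac1N\sum_{i=1}^m\Big[M_i+\sum_{j=b+1}^k\ell^{(0)}_{ij}\Big],\quad\text{where}\quad M_i=\max\Big\{\sum_{j=1}^b\ell^{(0)}_{ij},\ \ \sum_{j=1}^b\ell^{(1)}_{ij}-a\Big\}.\tag{2}$$
*In particular, $\xi_{\rm tight}=\frac1N\sum_iM_i$ and $\xi_{\rm struct}=\xi_{\rm tight}+\xi_{\rm extra}$.*

*Proof.* Fix $(z,\pi)$ with $|z|=k$, and let $T_i=\{j\in z:\pi_{ij}=1\}$. In any ordering consistent with $\pi$, the members of $T_i$ are the first $|T_i|$ negatives. The first inner sum in Eq. (1) is therefore $(\min(|T_i|,b)-a)_+$. Using $u_+=\max_{\gamma\in\{0,1\}}\gamma u$, we get
$$N\,H(z,\pi)=\sum_{i=1}^m\ \max_{\gamma\in\{0,1\}}\Big[\gamma\min(|T_i|,b)+\sum_{j\in T_i}(q_j-p_i)-\gamma a\Big].\tag{3}$$

Put $g^\gamma_{ij}=\gamma\mathbf 1(j\le b)+q_j-p_i$. Any $r$ negatives have total score at most $q_1+\dots+q_r$, so
$$\gamma\min(|T_i|,b)+\sum_{j\in T_i}(q_j-p_i)\ \le\ \sum_{j=1}^{|T_i|}g^\gamma_{ij}\ \le\ \sum_{j=1}^k(g^\gamma_{ij})_+\ =\ \sum_{j=1}^b\ell^{(\gamma)}_{ij}+\sum_{j=b+1}^k\ell^{(0)}_{ij}.\tag{4}$$
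Substituting in Eq. (3) proves "$\le$" in Eq. (2).

For the converse, choose $\gamma_i\in\{0,1\}$ with $M_i=\sum_{j=1}^b\ell^{(\gamma_i)}_{ij}-\gamma_ia$. Since $g^{\gamma_i}_{ij}$ is non-increasing in $j$, the indices $j\le k$ at which it is positive form an initial segment $\{1,\dots,r_i\}$, possibly empty. List $x_1^-,\dots,x_k^-$ in this order and insert each $x_i^+$ below exactly the first $r_i$ of them. This ordering has $T_i=\{1,\dots,r_i\}$, so for every $i$ both inequalities in Eq. (4) are equalities at $\gamma=\gamma_i$. Eq. (3) now gives "$\ge$". $\square$

## 4. CHARACTERIZATION OF THE UPPER BOUND OPTIMIZED BY $\text{SVM}^{\text{tight}}_{\text{pAUC}}$

Theorem 1 already gives the gap between the two surrogates. It remains to compare $\xi_{\text{tight}}$ with the hinge loss $U$. We begin with FPR intervals that start at zero.

**Theorem 2.** *If $\alpha=0$, then $\xi_{\rm tight}=U$.*

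*Proof.* Here $a=0$ and $\ell^{(0)}_{ij}\le\ell^{(1)}_{ij}$, so $M_i=B_i$. $\square$

For general intervals we again compare the sums term by term.

**Theorem 3.** *If $\alpha>0$, then*
$$\xi_{\rm head}+L\ \le\ \xi_{\rm tight}\ \le\ \xi_{\rm head}+U.$$

*Proof.* Splitting both sums in $M_i$ at $a$ gives
$$M_i=\max\Big\{A_i+\sum_{j=a+1}^b\ell^{(0)}_{ij},\ \ \sum_{j=1}^a\big(\ell^{(1)}_{ij}-1\big)+B_i\Big\}.\tag{5}$$
Since $0\le\ell^{(0)}_{ij}\le\ell^{(1)}_{ij}$, the first entry lies in $[A_i,A_i+B_i]$. Also $\ell^{(1)}_{ij}-1\le\ell^{(0)}_{ij}$, with equality when $p_i\le q_j$. So the second entry is at most $A_i+B_i$, with equality when $p_i\le q_a$. Hence
$$A_i+\mathbf 1(p_i\le q_a)\,B_i\ \le\ M_i\ \le\ A_i+B_i.\tag{6}$$
Sum over $i$ and divide by $N$. $\square$

This completes the proof of the characterization. We record two consequences.

**Upper Bound on $\widehat R$.** Each pair counted by $\widehat R$ has $\ell^{(1)}_{ij}\ge1$, and if $\alpha>0$ it also has $p_i<q_j\le q_a$. Thus $\widehat R\le U$ when $\alpha=0$, and $\widehat R\le L$ when $\alpha>0$. In both cases
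$$\widehat R\ \le\ \xi_{\text{tight}}\ =\ \xi_{\text{struct}}-\xi_{\text{extra}}\ \le\ \xi_{\text{struct}}.$$
The conclusion of [6] that $\text{SVM}^{\text{tight}}_{\text{pAUC}}$ minimizes the tighter upper bound is therefore unaffected by the correction.

**When Equality Holds.** The upper bound in Theorem 3 is attained exactly when no positive instance has $q_a<p_i<q_{a+1}+1$. Indeed, if $p_i\le q_a$, or if $p_i\ge q_{a+1}+1$ so that $B_i=0$, then the two bounds in Eq. (6) agree. Otherwise $\ell^{(0)}_{i,a+1}<\ell^{(1)}_{i,a+1}$ and $\ell^{(1)}_{ia}-1<\ell^{(0)}_{ia}$, so both entries in Eq. (5) are strictly less than $A_i+B_i$. In particular, equality holds whenever $|p_i-q_j|\ge1$ for all $i,j$.

## 5. CONCLUSION

Both structural SVM surrogates for the partial AUC can be evaluated exactly by letting each positive instance choose between margin zero and margin one, the latter at a fixed cost $a$. The gap between the surrogates, the hinge formula for intervals $[0,\beta]$, and the corrected two-sided bounds for general intervals all follow directly from this formula.

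## 6. REFERENCES

[1] T. Joachims. A support vector method for multivariate performance measures. In *ICML*, 2005.

[2] T. Joachims. Training linear SVMs in linear time. In *KDD*, 2006.

[3] P. Kar, H. Narasimhan, and P. Jain. Online and stochastic gradient methods for non-decomposable loss functions. In *NIPS*, 2014. arXiv:1410.6776.

[4] P. Mohapatra, M. Rolínek, C. V. Jawahar, V. Kolmogorov, and M. P. Kumar. Efficient optimization for rank-based loss functions. In *CVPR*, 2018. arXiv:1604.08269.

[5] H. Narasimhan and S. Agarwal. A structural SVM based approach for optimizing partial AUC. In *ICML*, 2013.

[6] H. Narasimhan and S. Agarwal. $\text{SVM}^{\text{tight}}_{\text{pAUC}}$: A new support vector method for optimizing partial AUC based on a tight convex upper bound. In *KDD*, 2013.

[7] H. Narasimhan and S. Agarwal. Support vector algorithms for optimizing the partial area under the ROC curve. *Neural Computation*, 29(7), 2017. arXiv:1605.04337.

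[8] Y. Yao, Q. Lin, and T. Yang. Large-scale optimization of partial AUC in a range of false positive rates. In *NeurIPS*, 2022. arXiv:2203.01505.

[9] Y. Yue, T. Finley, F. Radlinski, and T. Joachims. A support vector method for optimizing average precision. In *SIGIR*, 2007.
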